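# Existence of Weighted Paths with a Dimension-Free Iteration Bound for Second-Order and Symmetric Cone Optimization

Claude

*Autonomous unpublished manuscript*

**Abstract:** We show that the iteration bound of weighted-path-following can be freed from the problem size by a suitable choice of weights. Consider any symmetric cone program, any strictly feasible primal-dual pair with gap $\bar g$, and $0<\delta\le1$. The weights of this pair can be increased, by at most a fraction $\delta$ in total, so that from a pair with the new weights $\lceil 64\ell^2/\delta\rceil$ full Nesterov-Todd steps reach gap $\varepsilon$, where $\ell=\log(\bar g/\varepsilon)\ge1$. The bound involves neither the dimension, the number of cones, nor any condition number. The weights come from Brouwer's theorem and depend on the data; no efficient way of finding them is claimed. For $N$ cones and $\ell$ between a constant and $\sqrt N$, we prove a matching lower bound $\Omega(\min\{\ell^2/\delta,\sqrt N\ell\})$ for all methods whose steps stay in a fixed two-sided neighborhood of the weighted path. In the same model, badly chosen weights can force exponentially many steps.

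**Keywords:** Second-order cone optimization, symmetric cone, weighted path, full Nesterov-Todd step, iteration bound

## 1 Introduction

A second-order cone consists of the vectors $(x_1;x_{2:n})$ with $x_1\ge\|x_{2:n}\|_2$. Products of such cones, nonnegative orthants and positive semidefinite cones are all symmetric cones. For a symmetric cone $K$ of rank $r$ we study the pair

$$(P)\quad \min\{\langle c,x\rangle: Ax=b,\ x\in K\},\qquad (D)\quad \max\{b^{\mathrm T}y: A^*y+s=c,\ s\in K\}.$$

Second-order cone optimization (SOCO) is the case $K=K^1\times\cdots\times K^N$ with second-order cones $K^i$. Then $r=2N$. A feasible pair $(x,s)$ is strictly feasible if $x,s\in\operatorname{int}K$, and its gap is $\langle x,s\rangle$.

Weighted-path-following methods start from a pair that need not be central and shrink its weights proportionally. For linear optimization they belong to the target-following framework of Jansen et al. [8], which Chua [4] extended to symmetric cones. Tang, Dong, Fang and Zhou [19] proposed such a method for SOCO, using Darvay's direction [5] and full Nesterov-Todd (NT) steps. Their bound for reducing the gap by the factor $e^{-\ell}$ is $O(\sigma_c(\kappa)\sqrt N\ell)$, where $\kappa$ is the initial scaled point and $\sigma_c(\kappa)=\lambda_{\max}(\kappa)/\lambda_{\min}(\kappa)$. This bound is smallest on the central path, which suggests that unequal weights can only hurt.

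Weights that are recomputed during the run are known to help. Up to logarithmic factors they give $\sqrt m\,\ell$ iterations for $m$ equality constraints. This was shown by Lee and Sidford [9] for linear optimization and by Song and Zhang [17] for semidefinite optimization. Mądry [11] and Liu and Sidford [10] obtained further gains for unit-capacity flows. All these bounds grow polynomially with the problem size.

In the other direction, repeating constraints, which amounts to changing their weights, can make the central path hard to follow [6]. Mut and Terlaky [14] obtained in this way a lower bound with exponent arbitrarily close to $1/2$ for the predictor-corrector method. The exponential lower bounds of [1,2] concern data of exponential bit length.

We ask how good one fixed weighted path can be, and obtain the following answers.

(i) Every strictly feasible pair has a $\delta$-perturbation of its weights for which $\lceil64\ell^2/\delta\rceil$ full NT-steps suffice. At the cost of a factor $O(\log^2(2\ell/\delta))$, one perturbation serves all $\ell\ge1$ at once (Theorem 5.5 and Corollary 5.6).

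(ii) For $\delta$-perturbations of the central weights and $\ell_0\le\ell\le\sqrt N$, the worst-case number of steps along the best weighted path has the exact order $\min\{\ell^2/\delta,\sqrt N\ell\}$. The lower bound permits arbitrary steps inside a fixed two-sided neighborhood. For $\delta=0$ it gives $\Omega(\sqrt N\ell)$ for the central path itself (Theorem 6.2).

(iii) In the same model, the factor $\sigma_c(\kappa)$ in [19] is necessary up to logarithmic factors (Theorem 6.4).

Result (i) is an existence theorem. It does not count the work of finding the new starting pair, so it is not a faster solver. It shows that, for moderate $\ell$, the factor $\sqrt N$ comes from the choice of weights and is never forced by the feasible set.

Several ingredients are borrowed. Placing weight where a Newton step is large is the idea behind [9,10,11]. A square of $\ell$ arises from summing second-order errors in the $O(N\ell^2)$ bound of Monteiro, Adler and Resende [13]. Updating the scaling multiplicatively is in the spirit of Sturm and Zhang [18]. The new point is to choose a single weight that dominates all steps of the trajectory which that same weight generates.

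Section 2 collects algebraic facts. Sections 3 and 4 describe the search directions and the algorithm. Section 5 proves the upper bound and Section 6 the lower bounds.

We write $x\succeq y$ for $x-y\in K$, $G^*$ for the adjoint of $G$, $G^{-*}$ for $(G^*)^{-1}$, and $V$ for the null space of $A$. Logarithms are natural.

## 2 Algebraic properties of symmetric cones

Let $K$ be the cone of squares of a Euclidean Jordan algebra with product $\circ$ and identity $\mathbf e$. We use $\langle x,y\rangle=\mathbf{Tr}(x\circ y)$ and the induced norm $\|\cdot\|$. Put $L(x)y=x\circ y$ and $P(x)=2L(x)^2-L(x^2)$. The following facts are standard [7,15].

- $L(x)$ is self-adjoint, with spectrum in $[\lambda_{\min}(x),\lambda_{\max}(x)]$.
- Each eigenvalue $\lambda$ of $x$ has a nonzero idempotent $q\in K$ with $x\circ q=\lambda q$ and $P(x)q=\lambda^2q$.
- The automorphism group $\operatorname{Aut}(K)$ is a closed linear group and is closed under adjoints. It contains $P(\exp a)=\exp(2L(a))$, so $L(a)$ lies in its Lie algebra for every $a$.
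- Every $G\in\operatorname{Aut}(K)$ equals $P(\omega)^{1/2}Q$, with $\omega\in\operatorname{int}K$ and $Q$ an orthogonal automorphism fixing $\mathbf e$.
- For $x,s\in\operatorname{int}K$ there is a unique $\omega\in\operatorname{int}K$ with $P(\omega)s=x$. This NT point depends continuously on $(x,s)$.

For $\kappa\in\operatorname{int}K$ define

$$\rho(h;\kappa):=\min\{t\ge0:\ -t\kappa\preceq h\preceq t\kappa\}.$$

This is the largest absolute eigenvalue of $P(\kappa)^{-1/2}h$, so it is continuous in $(h,\kappa)$. Since $\pm h\preceq\|h\|\mathbf e$, we have

$$\rho(h;\kappa)\le\|h\|/\lambda_{\min}(\kappa).\tag{1}$$

**Lemma 2.1.** *If $\kappa\in\operatorname{int}K$ and $4h^2\preceq\kappa^2$, then $\rho(h;\kappa)\le1/2$.*

**Proof.** Put $a=\kappa-2h$. Then $a\circ(2\kappa-a)=\kappa^2-4h^2\succeq0$. If $a$ had an eigenvalue $\lambda<0$ with idempotent $q$, we would get

$$0\le\langle a\circ(2\kappa-a),q\rangle=\lambda\big(2\langle\kappa,q\rangle-\lambda\|q\|^2\big)<0.$$

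Hence $a\succeq0$. The same argument applies to $-h$. ∎

In SOCO we call $\kappa$ *block scalar* if each block $\kappa^i$ is a multiple of the identity $\mathbf e^i$ of $K^i$.

## 3 The search directions

A *scaling* of a strictly feasible pair $(x,s)$ is a map $G\in\operatorname{Aut}(K)$ with

$$G^{-1}x=G^*s=:v.$$

We call $v$ the scaled point and $v^2$ the weight. Note that $\langle x,s\rangle=\|v\|^2=\mathbf{Tr}(v^2)$. The scalings of a pair are the maps $P(\omega)^{1/2}Q$, where $\omega$ is its NT point and $Q$ is an orthogonal automorphism.

For a target $\kappa\in\operatorname{int}K$, the directions of [5,19] are the unique solution of

$$d_x\in G^{-1}V,\qquad d_s\in(G^{-1}V)^\perp,\qquad d_x+d_s=2(\kappa-v).\tag{2}$$

Put $h=(d_x-d_s)/2$. The full NT-step gives

$$x_+=G(v+d_x)=G(\kappa+h),\qquad s_+=G^{-*}(v+d_s)=G^{-*}(\kappa-h).\tag{3}$$

This pair satisfies the linear constraints. Because $d_x\perp d_s$, and by (3),

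$$\|h\|=\|\kappa-v\|,\qquad \langle x_+,s_+\rangle=\|\kappa\|^2-\|h\|^2.\tag{4}$$

If $\kappa\pm h\in\operatorname{int}K$, let $\hat\omega$ satisfy $P(\hat\omega)(\kappa-h)=\kappa+h$ and set

$$G_+=GP(\hat\omega)^{1/2},\qquad v_+=P(\hat\omega)^{-1/2}(\kappa+h)=P(\hat\omega)^{1/2}(\kappa-h).\tag{5}$$

Then $G_+$ is a scaling of $(x_+,s_+)$ with scaled point $v_+$.

**Remark 3.1.** In [19] the symmetric scaling $P(\omega)^{1/2}$ is recomputed at every iterate. In SOCO, if $\kappa$ is block scalar and $G$ is block diagonal, then $Q\kappa=\kappa$, and both rules give the same iterates. For general $\kappa$ they differ. The analysis in [19] uses the identity $v_+^2=\kappa^2-h^2$, which can fail when $\kappa$ and $h$ do not operator commute. Rule (5) lets us avoid it.

## 4 The weighted-path-following algorithm

**Algorithm 4.1.**

**Step 1:** Take a strictly feasible pair $(x^0,s^0)$ with a scaling $G_0$ and scaled point $\kappa$. Take $\varepsilon>0$ and parameters $\theta_1,\theta_2,\ldots\in(0,1/6]$. Put $\kappa^0=v^0=\kappa$ and $k=1$.

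**Step 2:** Terminate if the current gap is at most $\varepsilon$.

**Step 3:** Put $\kappa^k=(1-\theta_k)\kappa^{k-1}$.

**Step 4:** Solve (2) for the target $\kappa^k$, and call the resulting vector $h_k$.

**Step 5:** Obtain $(x^k,s^k,G_k,v^k)$ from (3) and (5), increase $k$ by one, and return to Step 2.

All targets lie on one ray: $\kappa^k=t_k\kappa$ with $t_k=\prod_{j\le k}(1-\theta_j)$. We write

$$\bar h_k=h_k/t_k,\qquad \rho_k=\rho(h_k;\kappa^k)=\rho(\bar h_k;\kappa).$$

The termination test is ignored in the analysis.

## 5 Analysis of the algorithm

### 5.1 Feasibility and contraction of the full NT-step

The first lemma needs only $\rho(h;\kappa)$ to be small. The Euclidean norm of $h$ may be large.

**Lemma 5.1.** *If $\rho:=\rho(h;\kappa)<1$, then $(x_+,s_+)$ is strictly feasible and*

$$\|\kappa-v_+\|\le\frac{\rho}{1+\sqrt{1-\rho^2}}\,\|h\|.$$

**Proof.** Strict feasibility follows from (3) and $\kappa\pm h\succeq(1-\rho)\kappa$. Let $M=L(\log\hat\omega)$, so that $P(\hat\omega)^{1/2}=\exp M$. By (5), $\kappa\pm h=\exp(\pm M)v_+$. Hence $\kappa=\cosh(M)v_+$ and $h=\sinh(M)v_+$, which gives

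$$\kappa-v_+=(\cosh M-I)v_+=\tanh(M/2)\,h.$$

Let $\lambda$ be an eigenvalue of $\hat\omega$ with idempotent $q$. Then $\langle\kappa+h,q\rangle=\lambda^2\langle\kappa-h,q\rangle$ and $|\langle h,q\rangle|\le\rho\langle\kappa,q\rangle$. Thus $|\log\lambda|\le\operatorname{artanh}\rho$, and so $\|M\|\le\operatorname{artanh}\rho$. Finally, $\tanh(\tfrac12\operatorname{artanh}\rho)=\rho/(1+\sqrt{1-\rho^2})$. ∎

**Lemma 5.2.** *Put $\beta_k=\frac65\sum_{j\le k}(\frac25)^{k-j}\theta_j$. Then*

$$\beta_k\le2\sup_j\theta_j,\qquad \sum_k\beta_k^2\le4\sum_k\theta_k^2.$$

*If $\rho_j\le3/5$ for all $j<k$, then $h_k$ is defined and $\|\bar h_k\|\le\beta_k\|\kappa\|$.*

**Proof.** The sequence $\beta$ is the convolution of $\theta$ with a nonnegative sequence of sum $2$. This gives the first two inequalities.

For $\rho\le3/5$ the factor in Lemma 5.1 is at most $1/3$. With $h_0=0$, relation (4) yields

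$$\|h_k\|\le\|\kappa^k-\kappa^{k-1}\|+\|\kappa^{k-1}-v^{k-1}\|\le\theta_kt_{k-1}\|\kappa\|+\tfrac13\|h_{k-1}\|.$$

Dividing by $t_k\ge\frac56t_{k-1}$ gives $\|\bar h_k\|\le\frac65\theta_k\|\kappa\|+\frac25\|\bar h_{k-1}\|$. Induction finishes the proof. ∎

**Remark 5.3.** Take $\theta_k=\lambda_{\min}(\kappa)/(6\|\kappa\|)$ for all $k$. Lemma 5.2 and (1) give $\rho_k\le1/3$ by induction. So from any start, $O(\ell\,\|\kappa\|/\lambda_{\min}(\kappa))$ steps reduce the gap by the factor $e^{-\ell}$, for $\ell\ge1$. This recovers the bound $O(\sigma_c(\kappa)\sqrt r\,\ell)$.

### 5.2 A continuous family of starting points

We need starting points that depend continuously on their weights. Uniqueness of weighted centers is not required.

**Lemma 5.4.** *Let a strictly feasible pair have a scaling $\bar G$ and scaled point $u$. There is a continuous map $\kappa\mapsto G(\kappa)$ from $\operatorname{int}K$ to $\operatorname{Aut}(K)$ such that $(G(\kappa)\kappa,\ G(\kappa)^{-*}\kappa)$ is strictly feasible for every $\kappa$. In SOCO, $G(\kappa)$ is block diagonal if $\bar G$ is.*

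**Proof.** For invertible $H$, let $R(H)$ equal $I$ on $H^{-1}V$ and $-I$ on its orthogonal complement. This is an isometry that depends smoothly on $H$. Put $u_t=u+t(\kappa-u)$ and consider, on $0\le t\le1$, the equation

$$\dot H=HL(a),\qquad a=L(u_t)^{-1}R(H)(\kappa-u),\qquad H(0)=\bar G.$$

We have $\|a\|\le\|\kappa-u\|/\min\{\lambda_{\min}(u),\lambda_{\min}(\kappa)\}$. By Gronwall's inequality, $H$ and $H^{-1}$ stay bounded. So the solution exists on $[0,1]$ and depends continuously on $\kappa$. It stays in $\operatorname{Aut}(K)$ because $L(a)$ lies in the Lie algebra of that group. In SOCO, $L(a)$ is block diagonal.

Since $a\circ u_t=R(H)(\kappa-u)$, we obtain

$$\frac{d}{dt}(Hu_t)=H(I+R(H))(\kappa-u)\in V,$$

$$\frac{d}{dt}(H^{-*}u_t)=H^{-*}(I-R(H))(\kappa-u)\in V^\perp.$$

Thus the linear constraints are preserved, and we take $G(\kappa)=H(1)$. ∎

### 5.3 Iteration bound

**Theorem 5.5.** *Let a strictly feasible pair have a scaling $\bar G$, scaled point $u$ and gap $\bar g=\|u\|^2$. Let $0<\delta\le1$, and let $(\theta_k)$ be a finite or infinite positive sequence with*

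$$\sum_k\theta_k^2\le\delta/64.$$

*Then there is a strictly feasible pair, with a scaling whose scaled point $\kappa$ satisfies*

$$\kappa^2\succeq u^2,\qquad \mathbf{Tr}(\kappa^2)\le(1+\delta)\,\mathbf{Tr}(u^2),\tag{6}$$

*from which Algorithm 4.1 has $\rho_k\le1/2$ for every $k$. All its iterates are strictly feasible, and*

$$\langle x^k,s^k\rangle\le2\bar g\exp\Big(-2\sum_{j\le k}\theta_j\Big).\tag{7}$$

*In SOCO, if $u$ is block scalar and $\bar G$ is block diagonal, then $\kappa$ can be taken block scalar and the scaling block diagonal.*

**Proof.** Let

$$\Omega=\{\zeta\in K:\ \mathbf{Tr}(\zeta)\le\delta\bar g\},\qquad S(h)=h^2.$$

For the last assertion, restrict $\Omega$ to block scalar elements and use $S(h)^i=\|h^i\|^2\mathbf e^i$ instead. In both cases $\Omega$ is compact and convex, and

$$h^2\preceq S(h),\qquad \mathbf{Tr}\,S(h)\le2\|h\|^2.$$

For $\zeta\in\Omega$ put $\kappa=(u^2+\zeta)^{1/2}$. Then (6) holds and $\|\kappa\|^2\le2\bar g$. Run the algorithm from the pair and scaling given by Lemma 5.4.

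This run may fail, so we cut it off continuously. Fix a continuous function $\varphi:[0,\infty)\to[0,1]$ that equals $1$ on $[0,1/2]$ and $0$ on $[3/5,\infty)$. Put $\chi_1=1$ on $\Omega$, and recursively

$$U_k=\{\zeta:\chi_k(\zeta)>0\},\qquad \chi_{k+1}=\begin{cases}\chi_k\,\varphi(\rho_k)&\text{on }U_k,\\0&\text{elsewhere.}\end{cases}$$

On $U_k$ we have $\rho_j<3/5$ for all $j<k$. Hence $\bar h_k$ and $\rho_k$ are defined and continuous there, and $\|\bar h_k\|^2\le2\bar g\beta_k^2$ by Lemma 5.2.

Suppose that $\chi_k$ is continuous. Then $U_k$ is open in $\Omega$. The product of $\chi_k$ with any bounded continuous function on $U_k$, extended by zero, is continuous on $\Omega$. By induction, all the functions $\chi_k$ and $\chi_kS(\bar h_k)$ are continuous on $\Omega$.

Now define

$$F(\zeta)=4\sum_k\chi_k(\zeta)\,S(\bar h_k(\zeta)).$$

The $k$th term lies in $K$ and has trace at most $16\bar g\beta_k^2$. So the series converges uniformly, $F$ is continuous, and

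$$\mathbf{Tr}\,F(\zeta)\le64\bar g\sum_k\theta_k^2\le\delta\bar g.$$

Thus $F$ maps $\Omega$ into itself. Brouwer's theorem gives a point $\zeta=F(\zeta)$.

At this point the cutoff is never active. Indeed, if $\chi_k(\zeta)=1$, then

$$4\bar h_k^2\preceq4S(\bar h_k)\preceq F(\zeta)=\zeta\preceq\kappa^2.$$

Lemma 2.1 gives $\rho_k\le1/2$, so $\chi_{k+1}(\zeta)=1$. Since $\chi_1=1$, this holds for every $k$. Strict feasibility follows from Lemma 5.1. By (4), the gap after step $k$ is at most $t_k^2\|\kappa\|^2$, which gives (7). ∎

**Corollary 5.6.** *Let $u$, $\bar g$ and $\delta$ be as in Theorem 5.5.*

*(i) For each $\ell\ge1$ there is a start satisfying (6) from which $T=\lceil64\ell^2/\delta\rceil$ iterations with the constant parameter $\theta=\ell/T$ give gap at most $e^{-\ell}\bar g$.*

*(ii) There is one start satisfying (6) from which the parameters*

$$\theta_k=\frac{\sqrt\delta}{16\sqrt{k+1}\,\log(k+1)}$$

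*give gap at most $e^{-\ell}\bar g$ within $O(\delta^{-1}\ell^2\log^2(2\ell/\delta))$ iterations, simultaneously for all $\ell\ge1$. The implied constant is absolute.*

**Proof.** By (7) it suffices to have $\sum_{j\le k}\theta_j\ge\ell$. In (i), $T\theta=\ell$ and $T\theta^2\le\delta/64$. In (ii), the hypothesis of the theorem follows from $\sum_{n\ge2}1/(n\log^2n)<4$. Moreover,

$$\sum_{j\le k}\theta_j\ge k\theta_k\ge\frac{\sqrt{\delta k}}{23\log(k+1)},$$

which gives the stated count. ∎

The next corollary is a counterpart to the constructions of [6,14]: repeated constraints can always make the ordinary central path easy to follow.

**Corollary 5.7.** *Let an SOCO problem have a strictly feasible pair, and let $\bar g>0$ and $\ell\ge1$. The conic constraints of $(D)$ can be repeated, each finitely often, so that the following holds. From a central point of the new problem with gap in $[\bar g,2\bar g]$, Algorithm 4.1 reaches gap at most $e^{-\ell}\bar g$ in $\lceil64\ell^2\rceil$ iterations.*

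**Proof.** Apply the block scalar case of Theorem 5.5 to the central point with gap $\bar g$, with $\delta=1$ and the parameters of Corollary 5.6 (i). The set $U_{T+1}$ in its proof is nonempty and open in $\Omega$, and (7) holds throughout it. So we may assume that $(\kappa^i)^2=m_i\mu\,\mathbf e^i$, with positive integers $m_i$ and some $\mu>0$.

Repeat constraint $i$ exactly $m_i$ times. Give each copy the slack $s^i$, the multiplier $x^i/m_i$ and the scaling $G^i/\sqrt{m_i}$. Every initial scaled block is then $\sqrt\mu\,\mathbf e^i$, so the start is central. The vectors with blocks $d_x^i/\sqrt{m_i}$ and $d_s^i/\sqrt{m_i}$ solve (2) for the new problem. Hence the two runs correspond step by step and have equal gaps. ∎

**Remark 5.8.** Two restrictions keep Theorem 5.5 from being trivial. First, the targets stay on one ray. With free targets, the choice $(G^{-1}x'+G^*s')/2$ reaches any strictly feasible pair $(x',s')$ in one step. Second, (6) forbids lowering any weight, so the new start has no smaller gap than the old one. If $u$ is central, (6) also gives $\|\kappa\|/\lambda_{\min}(\kappa)\le\sqrt{(1+\delta)r}$, so the usual bound of Remark 5.3 is retained.

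## 6 Lower bounds

The examples are linear programs of the form $(D)$, written as the minimization of an affine function $f$. They have slacks $s_1,\ldots,s_N$ and multipliers $x_1,\ldots,x_N$. For a positive vector $w$ and $\Gamma\ge1$, let $\mathcal N(w,\Gamma)$ be the set of strictly feasible pairs with

$$\max_i\frac{x_is_i}{w_i}\le\Gamma\min_i\frac{x_is_i}{w_i}.$$

With $g=x^{\mathrm T}s$ and $W=\sum_iw_i$, every such pair satisfies

$$\frac{g\,w_i}{\Gamma W}\le x_is_i\le\frac{\Gamma g\,w_i}{W}.\tag{8}$$

We count the segments of a polygonal curve contained in $\mathcal N(w,\Gamma)$. Their directions and lengths are unrestricted.

For SOCO, define $\mathcal N(w,\Gamma)$ with $(x^i)^{\mathrm T}s^i$ in place of $x_is_i$. Replacing each slack $s_i$ by $(s_i;0;\ldots;0)$ transfers the bounds below to SOCO with $N$ cones.

**Lemma 6.1.** *If the segment joining $(x,s)$ and $(x',s')$ lies in $\mathcal N(w,\Gamma)$, and their gaps are $g$ and $g'$, then $s_i'/s_i\le2\Gamma^2(1+g'/g)$ for all $i$.*

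**Proof.** Since $(x'-x)^{\mathrm T}(s'-s)=0$, the midpoint has gap $(g+g')/2$. Its $i$th product is at least $x_is_i'/4$. By (8), $x_is_i'\le2\Gamma(g+g')w_i/W$. Divide by $x_is_i\ge gw_i/(\Gamma W)$. ∎

### 6.1 The best weights

**Theorem 6.2.** *For each $\Gamma\ge1$ there are constants $c_0,\ell_0,\bar g>0$ with the following property. Let $\ell_0\le\ell\le\sqrt N$ and $0\le\delta\le1$. There is a strictly feasible linear program with $N$ inequalities such that, for every $w$ with $w_i\ge1$ and $W\le(1+\delta)N$, every polygonal curve in $\mathcal N(w,\Gamma)$ from gap at least $\bar g$ to gap at most $e^{-\ell}\bar g$ has at least*

$$c_0\min\{\ell^2/\delta,\ \sqrt N\,\ell\}$$

*segments. For $\delta=0$ the minimum means $\sqrt N\ell$.*

**Proof.** Put $C=10^6\Gamma^7$, $\ell_0=128C$, $\bar g=72\Gamma^2$, and

$$\eta=\max\{4\sqrt{C/N},\ 64C\delta/\ell\},\qquad J=\lfloor\ell/(4\eta)\rfloor.$$

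Then $\eta\le1/2$, $J\ge\ell/(8\eta)\ge16$ and $J\le N/4$. Let $a_j=e^{-\eta j}$ and $\gamma_j=a_j-a_{j+1}\ge\eta a_j/2$. The program is

$$\min\ f=\sum_{j=1}^J\gamma_jz_j\quad\text{s.t.}\quad \xi\ge0,\qquad z_j\ge0,\quad z_j-\xi+a_j\ge0\quad(1\le j\le J),$$

where $\xi\ge0$ is written $N-2J$ times.

Let $\pi$ be the sum of the multipliers of these copies, and let $p_j,p_j'$ be the multipliers of the $j$th pair of inequalities. The multiplier equations are $p_j+p_j'=\gamma_j$ and $\pi=\sum_jp_j'$. So strictly feasible pairs exist, and $g=f+\sum_jp_j'a_j\ge f$.

We first compare $g$ with $\xi^2$ on $\mathcal N(w,\Gamma)$. The copies of $\xi\ge0$ have total weight at least $W/4$, so $\pi\xi\ge g/(4\Gamma)$ by (8). Split $\pi\xi=\sum_jp_j'\xi$ into two parts. If $a_j>9\Gamma\xi$, the slack belonging to $p_j'$ exceeds $8\Gamma\xi$, so these indices contribute at most $g/(8\Gamma)$. The remaining indices contribute at most $9\Gamma\xi^2$, because $p_j'\le\gamma_j$ and the $\gamma_j$ telescope. Therefore

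$$g\le72\Gamma^2\xi^2.\tag{9}$$

Next suppose $\xi'=\min\{\xi,1\}\ge8a_J$. Let $j_0$ be the first index with $a_{j_0}\le\xi'/2$. Then $1\le j_0\le J$ and $a_{j_0}\ge\xi'/4$. For $j\ge j_0$ we have $z_j\ge\xi'/2$, and these $\gamma_j$ sum to at least $\xi'/8$. Hence

$$g\ge\xi'^2/16.\tag{10}$$

By (9), the curve starts with $\xi\ge1$. It ends with $\xi<8a_J$, since otherwise (10) would give $g\ge4a_J^2\ge4e^{-\ell/2}>e^{-\ell}\bar g$. With $J'=\lfloor J/2\rfloor$ we have $a_{J'}\ge8a_J$. So the curve reaches the levels $\xi=a_1,\ldots,a_{J'}$, and their first hitting times occur in this order.

Fix $j<J'$, and let $M_j$ be the total weight of the $j$th pair of inequalities. At $\xi=a_j$ both of its slacks equal $z_j$. By (8) and (9),

$$\gamma_jz_j=(p_j+p_j')z_j\le72\Gamma^3a_j^2M_j/N.$$

At $\xi=a_{j+1}$ the second slack is at least $\gamma_j$. It has therefore grown by a factor of at least $\eta^2N/(288\Gamma^3M_j)$.

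Suppose that these two hitting points lie on one segment. Then Lemma 6.1, (9) and (10) bound the growth factor by $2\Gamma^2(1+1152\Gamma^2)\le2306\Gamma^4$. It follows that $M_j\ge\eta^2N/C$.

Since $\sum_jM_j\le2J+\delta N$, the number of such indices $j$ is at most

$$\frac{2CJ}{\eta^2N}+\frac{C\delta}{\eta^2}\le\frac J8+\frac J8.$$

For every other $j<J'$, the curve has a vertex strictly between the two hitting times. So it has at least $J'-1-J/4\ge J/8\ge\ell/(64\eta)$ segments. The definition of $\eta$ gives the claim. ∎

**Remark 6.3.** The upper bounds of Section 5 belong to this model. Let $\kappa$ be block scalar and $\rho_k\le1/2$ for all $k$. Then $v^k=((\kappa^k)^2-h_k^2)^{1/2}$, so $v^{k-1}$ and $\kappa^k\pm h_k$ all lie between $\frac12\kappa^k$ and $\frac32\kappa^k$. Each whole step therefore lies in $\mathcal N(w,9)$, with $w_i$ proportional to $\|\kappa^i\|^2$. Remark 5.3 and Corollary 5.6 (i), applied to a central point, show that Theorem 6.2 is sharp up to a constant for each fixed $\Gamma\ge9$.

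### 6.2 The worst weights

Megiddo and Shub [12] showed that interior trajectories from noncentral starts can imitate long simplex paths. The next theorem relates such behavior to $\sigma_c$. Its construction uses the folding idea of Ben-Tal and Nemirovski [3], applied to a parabola as in [20].

**Theorem 6.4.** *Let $\Gamma\ge1$, $n\ge2$, $N=2n+1$ and $\sigma^2=288\Gamma^3n4^n$. Put $w=(\sigma^2,1,\ldots,1)$, so that $\sigma_c(\sqrt w)=\sigma$. There is a strictly feasible linear program with $N$ inequalities and $O(N)$-bit coefficients such that every polygonal curve in $\mathcal N(w,\Gamma)$ from gap at least $4$ to gap at most $1/4$ has at least*

$$2^{n-2}\ge\frac{\sigma}{48\Gamma^{3/2}\sqrt N}$$

*segments.*

**Proof.** Put $\tau_j=2^{-j}$ and $\tau=\tau_n$. Consider

$$\min\ f=\sum_{j=1}^n(2\tau_jz_{j-1}-\tau_j^2)+\tau z_n\quad\text{s.t.}\quad z_0\ge0,\qquad z_j\ge\pm(z_{j-1}-\tau_j)\quad(1\le j\le n).$$

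The weight $\sigma^2$ belongs to $z_0\ge0$. On $[0,\infty)$ define

$$F_n(t)=\tau t,\qquad F_{j-1}(t)=2\tau_jt-\tau_j^2+F_j(|t-\tau_j|).$$

Let $\Phi$ be the piecewise linear interpolant of $t^2$ at the multiples of $\tau$. It satisfies $\Phi(t)=2\tau_jt-\tau_j^2+\Phi(|t-\tau_j|)$. By downward induction, $F_j=\Phi$ on $[0,\tau_j]$, and all slopes of $F_j$ are at least $\tau$.

Put $e_j=z_j-|z_{j-1}-\tau_j|\ge0$. Telescoping gives

$$f=F_0(z_0)+\sum_j\big[F_j(z_j)-F_j(|z_{j-1}-\tau_j|)\big]\ge F_0(z_0)+\tau\sum_je_j.\tag{11}$$

Thus the optimal value is $0$ and the level sets are bounded. The slacks can all be made positive, so strictly feasible pairs exist. Also $g\ge f\ge\min\{z_0,1\}^2$.

Let $\pi$ be the multiplier of $z_0\ge0$, and put $g_1=g-\pi z_0$. By (8), $g_1\le g\tau^2/(144\Gamma^2)$. Adding $1$ to every variable raises $f$ by at most $2$, raises the first slack by $1$, and lowers no slack. Hence $\pi\le2$, and so $g\le2\pi z_0\le4z_0$. The curve therefore runs from $z_0\ge1$ to $z_0\le1/2$, and $1/4\le g\le4$ whenever $1/2\le z_0\le1$.

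Let $\hat z$ be the feasible point with $\hat z_0=z_0$ and all $e_j=0$. For $z_0\le1$, $\hat z_n$ is the distance from $z_0$ to the nearest odd multiple of $\tau$. We have $f(\hat z)=F_0(z_0)$ and $f(z)-f(\hat z)=x^{\mathrm T}(s-\hat s)\le g_1$. For $1/2\le z_0\le1$, inequality (11) now gives

$$|z_n-\hat z_n|\le\sum_je_j\le g_1/\tau\le\tau/(36\Gamma^2).$$

The last two slacks sum to $2z_n$. As $z_0$ passes from an odd multiple of $\tau$ in $(1/2,1)$ to the next smaller multiple, this sum grows by a factor of at least $36\Gamma^2-1$. On one segment, Lemma 6.1 permits only $34\Gamma^2$. Using first hitting times, each of the $2^{n-2}$ odd multiples forces a separate vertex. ∎

## Conclusions

Every strictly feasible symmetric cone program has weighted paths along which full NT-steps converge at a rate independent of its size. Their weights occur within any prescribed fraction $\delta$ of any given weights. For two-sided neighborhoods and $\ell_0\le\ell\le\sqrt N$, the resulting order $\min\{\ell^2/\delta,\sqrt N\ell\}$ is optimal. So the central path can be much worse than a nearby weighted path, while other weighted paths are exponentially worse still.

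The main question left open is computational. We do not know whether the weights of Theorem 5.5 can be found in polynomial time, even with an optimal solution in hand. Any procedure that produced such a start with substantially fewer than $\sqrt N$ Newton systems would improve the general iteration bound at moderate accuracy.
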